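# Convergence of GMRES with deflated restarting near resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a resonance, restarted GMRES may stall on Helmholtz problems unless the resonant modes are deflated. We prove that these modes need not be known. If the numerical range of $A^{-1}$ lies in a half-plane, Morgan's method GMRES-DR obeys the residual bound of exact deflation, up to a fixed factor per cycle and a delay logarithmic in the small eigenvalues. This holds for every right-hand side, with as few retained vectors as there are small eigenvalues, and without any hypothesis on the computed harmonic Ritz values. The factor depends on the number of small eigenvalues, the norm of $A$, a resolvent bound on one circle and the position of the half-plane. The last dependence is unavoidable, but it disappears if the harmonic Ritz values are taken with a nonzero target and more of them are retained. We apply the results to finite element problems with Dirichlet, Neumann and impedance conditions, preconditioned by the shifted Laplacian, in the $L^2$ residual norm. A storage independent of the mesh and of the distance to resonance then gives a number of iterations logarithmic in that distance. All results are in exact arithmetic.

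## 1. Introduction

Time-harmonic acoustic waves are governed by the Helmholtz equation
$$-\Delta u-k^2u=f,$$
whose finite element discretization is a large indefinite system $Ax=b$. When the wavenumber $k$ approaches a resonance of a closed cavity, or a quasi-resonance of an open one, a few eigenvalues of $A$ approach the origin. GMRES [24] then goes through plateaus, and its storage grows with every iteration. Restarting limits the storage, but the restarted method may never leave the plateau.

Dolean, Marchand, Modave and Raynaud [5] relate the plateaus to the harmonic Ritz (HR) values. Extending a result of Cao [4], they show that small eigenvalues stop affecting the convergence once HR values are close to them. In their experiments restarted GMRES stagnates, even with a Complex Shifted Laplacian (CSL) preconditioner. Convergence is recovered by also deflating modes that are known from the geometry. Two questions remain. Must the HR values find the resonant eigenvalues? Can a method with fixed storage be robust near resonances when the modes are unknown?

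The natural candidate is GMRES with deflated restarting, GMRES-DR [19, 20], which carries a few HR vectors from each cycle to the next. The bounds that explain the gain from such vectors assume that they already approximate an invariant subspace [9, 18, 22, 23, 25]. This assumption is the difficult point, since the HR values of a non-normal matrix can be prescribed almost arbitrarily [6]. General convergence results for HR values [14, 29] are not uniform as an eigenvalue approaches the origin.

Other approaches do not cover this situation either. Numerical range bounds [10] allow restarts, and they apply to the CSL with a small shift in star-shaped domains [12], but they degenerate at a resonance. Bounds for a cluster with outliers [3, 17] concern full GMRES. Recent work on Helmholtz deflation computes the eigenvectors beforehand [1]. For the related restarted eigenvalue solvers, see [26] for Hermitian matrices, [2] for given restart polynomials, and [11] for an example of failure.

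The aim of this paper is a global convergence theory for GMRES-DR that is uniform near resonances. To our knowledge, no such result is available, even for Hermitian indefinite matrices. The contributions are:

- a residual bound for GMRES-DR for every right-hand side, under a half-plane condition on $A^{-1}$ and a resolvent bound on a circle that isolates the small eigenvalues (Theorem 2.9);
- under the same conditions, a bound on the number of HR values near the origin, and an a priori estimate of their distance to sufficiently small eigenvalues (Proposition 2.7 and Theorem 2.10);
- an example showing that the dependence on the half-plane is necessary (Proposition 4.2), and a variant of the restart that removes it (Theorem 2.11);
- bounds with absolute constants for CSL-preconditioned problems with Dirichlet, Neumann and impedance conditions, valid for every mesh and geometry (Theorem 3.1).

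Section 2 develops the theory for general matrices. Section 3 applies it to Helmholtz problems. Section 4 gives two examples that delimit the results.

Throughout, $\langle x,y\rangle=y^*x$ and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote positive **absolute** constants, which may change from line to line.

## 2. GMRES with deflated restarting

### 2.1 Key ideas

Let $A\in\mathbb C^{N\times N}$ be non-singular, and let $\mathcal K_n(A,v)=\operatorname{span}\{v,\dots,A^{n-1}v\}$. We write $\mathcal P_n(\tau)$ for the polynomials of degree at most $n$ that equal $1$ at $\tau$. The initial guess is zero.

**Definition 2.1 (Deflated restarting).** Fix integers $0\le J<n$ and a target $\xi\notin\sigma(A)$, and set $v_1=b$. Cycle $j\ge1$ consists of three steps.

1. The residual $r_j$ is the vector of least norm in $\{q(A)v_j:q\in\mathcal P_n(0)\}$. If $r_j=0$, the method stops and all later residuals are zero.
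2. The polynomial $p_j$ minimizes $\|p(A)v_j\|$ over $\mathcal P_n(\xi)$. Its roots, with multiplicity, are the *HR values* with target $\xi$.
3. The $J$ roots of smallest modulus are *retained*, or all of them if there are fewer than $J$. Ties are broken arbitrarily. Then
$$v_{j+1}=d_j(A)v_j,\qquad d_j(z)=\prod_{\nu\text{ not retained}}\Big(1-\frac z\nu\Big).$$

Since $d_j(0)=1$, each $r_j$ is a true residual $b-Ax_j$. For $\xi\neq0$, step 3 requires that no discarded root be zero, which will follow from the analysis.

For $\xi=0$, this is the polynomial form of GMRES-DR$(n,J)$ [19, 20]. Indeed, write $p_j=\pi_jd_j$, so that $r_j=\pi_j(A)v_{j+1}$. The $J$ retained HR vectors span $\mathcal K_J(A,v_{j+1})$. Together with $r_j,\dots,A^{n-J-1}r_j$, they span $\mathcal K_n(A,v_{j+1})$. Step 1 of the next cycle minimizes over $r_j+A\mathcal K_n(A,v_{j+1})$, as GMRES-DR does. The case $J=0$ is restarted GMRES$(n)$.

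For every target, $\mathcal K_{J+1}(A,v_{j+1})\subset\mathcal K_{n+1}(A,v_j)$. Thus $j$ cycles require at most $J+j(n-J)$ products with $A$, and $O(n)$ vectors are stored.

### 2.2 Setting

Multiplying $A$ and $\xi$ by the same nonzero scalar does not change the residuals. We choose the scale so that the unit circle separates the resonant eigenvalues from the others.

**Assumption 2.2.** The matrix $A$ is non-singular and has no eigenvalue on the unit circle. Its eigenvalues in the unit disc, with algebraic multiplicity, are $\lambda_1,\dots,\lambda_m$. The numbers $\alpha,\beta\ge1$ satisfy
$$\max_{|z|=1}\|(A-z)^{-1}\|\le\alpha,\qquad \|A\|\le\beta .$$

The matrix need not be diagonalizable. Set
$$\chi(z)=\prod_{i=1}^m(z-\lambda_i).$$
Let $A_c$ be the restriction of $A$ to the range of $\chi(A)$, which is the invariant subspace of the remaining eigenvalues. By the maximum principle and $\|A-\lambda_i\|\le2\beta$,
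$$\|(A_c-z)^{-1}\|\le\alpha\quad(|z|\le1),\qquad\|\chi(A)\|\le(2\beta)^m. \tag{2.1}$$
Our benchmark is
$$\rho_\ell(\tau)=\min_{q\in\mathcal P_\ell(\tau)}\|q(A_c)\|.$$
The number $\rho_\ell(0)$ is the ideal GMRES bound for $\ell$ iterations after exact deflation of $\lambda_1,\dots,\lambda_m$.

**Assumption 2.3 (Half-plane condition).** There are $\gamma\ge1$ and $\phi\in\mathbb R$ such that
$$\operatorname{Re}\big(e^{\mathrm i\phi}\langle A^{-1}y,y\rangle\big)\ge-\gamma\|y\|^2\qquad\text{for all }y.$$

**Remark 2.4 (Size of $\gamma$).** The choice $\gamma=\max(1,\|A^{-1}\|)$ is always possible. However, $\gamma$ can stay bounded while $\|A^{-1}\|$ tends to infinity.

(i) If the numerical range of $A$ lies in a closed half-plane whose boundary contains $0$, then $\gamma=1$ is admissible. This covers Hermitian indefinite matrices and dissipative matrices.

(ii) Suppose that $m=1$. Let $P$ be the spectral projector of $\lambda_1$ and $\kappa(\lambda_1)=\|P\|$ its condition number. Then one can take
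$$\gamma=\alpha+\frac{\kappa(\lambda_1)-1}{2|\lambda_1|}.$$
Indeed, $A^{-1}-P/\lambda_1$ is the mean of the resolvent over the unit circle, so its norm is at most $\alpha$. The Hermitian part of the rank-one projector $P$ is bounded below by $(1-\|P\|)/2$. Condition numbers close to $1$ are reported for the physical modes in [5].

All estimates are expressed through
$$L=\log\alpha+(m+2)\log(6\beta\gamma) \tag{2.2}$$
and, for $J\ge m$,
$$L_J=\frac{J+1}{J+1-m}\,L,\qquad t_J=\exp\Big(-3-\frac{3L}{J+1-m}\Big). \tag{2.3}$$
Thus $L_m=(m+1)L$, and $L_J\le2L$ when $J\ge2m$.

### 2.3 Harmonic Ritz values

Consider a cycle with nonzero residual, and drop its index. The vector $y=p(A)v$ is nonzero, and the minimization in step 2 gives
$$y\perp(A-\xi)\mathcal K_n(A,v). \tag{2.4}$$
We study the HR values through the function
$$F(z)=\chi(z)\,\big\langle(A-\xi)(A-z)^{-1}y,\,y\big\rangle .$$
It is holomorphic on the closed unit disc, because $\chi$ cancels the poles of the resolvent there.

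**Lemma 2.5.** *Let Assumption 2.2 hold. Every root of $p$ in the unit disc is a zero of $F$ with at least the same multiplicity. Moreover, if $\deg\psi\le n-m$ and $w=\psi(A)\chi(A)v$, then*
$$\psi(z)F(z)=p(z)\,\big\langle(A_c-z)^{-1}w,\,(A-\xi)^*y\big\rangle,\qquad|z|\le1. \tag{2.5}$$

*Proof.* Let $\deg q\le n$ and $z\notin\sigma(A)$. The function $x\mapsto(p(z)q(x)-q(z)p(x))/(x-z)$ is a polynomial of degree less than $n$. Therefore
$$(A-z)^{-1}\big(p(z)q(A)v-q(z)y\big)\in\mathcal K_n(A,v),$$
and (2.4) gives
$$q(z)\big\langle(A-\xi)(A-z)^{-1}y,y\big\rangle=p(z)\big\langle(A-\xi)(A-z)^{-1}q(A)v,y\big\rangle .$$
Taking $q=1$ and multiplying by $\chi(z)$ shows that $F/p$ is holomorphic in the disc. Taking $q=\psi\chi$ gives (2.5), which extends to the $\lambda_i$ by continuity. ∎

We need two facts about holomorphic functions. The first is a form of the classical estimates of Jensen and Cartan [15].

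**Lemma 2.6.** *Let $G$ be holomorphic on the closed unit disc with $|G|\le1$, and let $L\ge1$ be any number.*

*(i) If $|G(z_0)|\ge e^{-L}$ for some $|z_0|\le\frac12$, then $G$ has at most $CL$ zeros in $|z|\le\frac34$. Moreover, $|G|\ge e^{-CL}$ on a circle $|z|=t$ with $\frac12\le t\le\frac34$.*

*(ii) Let $J\ge m\ge0$ be integers, let $L\ge m+1$, and define $L_J,t_J$ by (2.3). Suppose that*
$$\max_{|z|\le a}|G(z)|\ge a^me^{-L}\qquad\text{for all }0<a\le\tfrac12 .$$
*Then there is $t\in[t_J,\frac12]$ such that $G$ has at most $J$ zeros in $|z|\le t$, and $|G|\ge e^{-CL_J}$ on $|z|=t$.*

*Proof.* (i) Let $z_1,\dots,z_Z$ be the zeros in $|z|<\frac78$. The modulus of $G$ is bounded by that of the product of the Blaschke factors $(z-z_i)/(1-\bar z_iz)$. At $z_0$, each factor has modulus at most $22/23$. Hence $Z\le CL$.

Let $\mathcal B$ be the Blaschke product of the disc $|z|<\frac78$ with the same zeros. The function $-\log|G/\mathcal B|$ is harmonic and nonnegative in that disc, and it is at most $L$ at $z_0$. By Harnack's inequality, it is at most $CL$ on $|z|\le\frac34$. On the circle $|z|=t$,
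$$\log|\mathcal B(z)|\ge\sum_{i=1}^Z\log\frac{\big|t-|z_i|\big|}{2}.$$
The mean of the right-hand side over $t\in[\frac12,\frac34]$ is at least $-CZ$, so a suitable $t$ exists.

(ii) Define $a$ by
$$\log\frac1{4a}=1+\frac{3L}{J+1-m},$$
so that $t_J\le a<\frac1{10}$. Let $Z$ now be the number of zeros in $|z|\le2a$. Their Blaschke factors for the unit disc have modulus at most $3a/(1-2a^2)\le4a$ on $|z|\le a$. Thus $(4a)^Z\ge a^me^{-L}$, which gives
$$(Z-m)\log\frac1{4a}\le L+m\log4<3L .$$
It follows that $Z<J+1$.

Finally, apply (i) to $z\mapsto G(2az)$, with $L$ replaced by $L+m\log(1/a)$. This number is at most $CL_J$. We obtain a circle of radius $t\in[a,3a/2]$ with the required lower bound. ∎

For $\xi=0$ we have $|F(0)|=|\lambda_1\cdots\lambda_m|\,\|y\|^2$, so an estimate based at the origin degenerates near a resonance. On a plateau, $F$ can in fact be very small on the whole disc. The half-plane condition provides matching upper and lower bounds for its size.

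**Proposition 2.7 (Few HR values near the origin).** *Let Assumptions 2.2 and 2.3 hold, with $\xi=0$ and $J\ge m$. There is $t\in[t_J,\frac12]$ such that at most $J$ HR values lie in $|z|\le t$, and*
$$|F(z)|\ge e^{-CL_J}\|Ay\|\,\|A^*y\|\qquad\text{for }|z|=t .$$

*Proof.* After a rotation of $A$, we may assume $\phi=0$. Set
$$f(z)=\langle A(A-z)^{-1}y,y\rangle,\qquad \mu=|\langle Ay,y\rangle|+\|Ay\|\,\|A^*y\|>0 .$$

*Upper bound.* We have $zf(z)=\langle(A-z)^{-1}Ay,A^*y\rangle-\langle Ay,y\rangle$. Hence $|f|\le\alpha\mu$ on the unit circle, and
$$|F|\le2^m\alpha\mu\quad\text{on the unit disc}. \tag{2.6}$$

*Lower bound.* Let $0<a\le1/(2\gamma)$. The Hermitian part of $I+aA^{-1}$ is at least $\frac12$. Put $u=(I+aA^{-1})^{-1}y=A(A+a)^{-1}y$. Then
$$|f(-a)|\ge\operatorname{Re}\langle u,(I+aA^{-1})u\rangle\ge\tfrac12\|u\|^2 .$$
Since $Ay=(A+a)u$, it follows that $\|Ay\|^2\le8\beta^2|f(-a)|$. Replacing $A$ by $A^*$ preserves the half-plane condition and conjugates $f(-a)$. The same bound therefore holds for $\|A^*y\|^2$. Next,
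$$|\langle Ay,y\rangle|=|af(-a)+\langle u,A^*y\rangle|\le5\beta|f(-a)|.$$
Altogether, $\mu\le13\beta^2|f(-a)|$.

Each eigenvalue satisfies $|1+a/\lambda_i|\ge\frac12$, so $a\le|\lambda_i+a|+|\lambda_i|\le3|\lambda_i+a|$. Consequently,
$$|F(-a)|\ge\Big(\frac a3\Big)^m\frac{\mu}{13\beta^2},\qquad0<a\le\frac1{2\gamma}. \tag{2.7}$$

*Conclusion.* By (2.6), the function $G=F/(2^m\alpha\mu)$ is bounded by $1$. For $0<a\le\frac12$, (2.7) gives
$$|G(-a/\gamma)|\ge\frac{a^m}{13\alpha\beta^2(6\gamma)^m}\ge a^me^{-L}.$$
Lemma 2.6(ii) and Lemma 2.5 complete the proof. ∎

**Interpretation.** Take $J=m$. At every iteration and for every starting vector, at most $m$ HR values lie in the disc of radius $t_m$. For Hermitian matrices, a statement of this type follows from interlacing. For orthogonal polynomials in the plane, bounds on the number of zeros away from the support go back to Widom [28].

### 2.4 Convergence results

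The residual norm does not contract on a plateau, so it cannot serve to measure progress there. We use instead
$$E_\ell(v;\tau)=\min_{\psi\in\mathcal P_\ell(\tau)}\|\psi(A)\chi(A)v\|.$$
Multiplying the minimizer by a further polynomial gives
$$E_{J+\ell}(v;\tau)\le\rho_\ell(\tau)\,E_J(v;\tau). \tag{2.8}$$
The next lemma shows that a restart reduces the degree from $n-m$ to $J$ at a cost independent of $n$.

**Lemma 2.8 (Cost of a restart).** *Let Assumption 2.2 hold and let $n\ge m$. Suppose that, for some $0<t<1$ and $K>0$, at most $J$ HR values lie in $|z|\le t$ and*
$$|F(z)|\ge K^{-1}\|Ay\|\,\|(A-\xi)^*y\|\qquad\text{for }|z|=t .$$
*Then the restart polynomial $d$ is well defined and has no root in $|z|\le t$. For $|\tau|\le t/2$,*
$$E_J\Big(\frac{d(A)v}{d(\tau)};\tau\Big)\le4\alpha^3(2\beta)^mK\;E_{n-m}(v;\tau).$$

*Proof.* All roots of $p$ in $|z|\le t$ are retained, which proves the first claim. By Lemma 2.5, none lies on the circle $|z|=t$.

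Let $\psi$ attain $E_{n-m}(v;\tau)$, and set $w=\psi(A)\chi(A)v$. By (2.1) and (2.5),
$$\Big|\frac{\psi(\zeta)}{p(\zeta)}\Big|\le\frac{\alpha K\|w\|}{\|Ay\|},\qquad|\zeta|=t. \tag{2.9}$$

Write $p=\pi_0d_0$, where $\pi_0$ is the monic factor containing the roots in $|z|<t$. Then $d_0=\pi_1d/d(\tau)$ for a polynomial $\pi_1$ with $\deg\pi_0+\deg\pi_1\le J$.

Let $\omega(z)=(z-\tau)\pi_0(z)$. Let $\psi_0$ be the Hermite interpolant of $\psi/d_0$ at the roots of $\omega$, so that $\deg\psi_0\le\deg\pi_0$. The polynomial $\psi_+=\psi_0\pi_1$ belongs to $\mathcal P_J(\tau)$. It therefore suffices to bound
$$w_+=\psi_+(A)\chi(A)\frac{d(A)v}{d(\tau)}=\psi_0(A)d_0(A)\chi(A)v .$$

The rational function $\psi_0/\omega$ vanishes at infinity and has all its poles in $|z|<t$. It differs from $\psi/(d_0\omega)$ by a function holomorphic on $|z|\le t$. Since $d_0\omega=(z-\tau)p$, Cauchy's formula gives
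$$\psi_0(z)d_0(z)=\frac{(z-\tau)p(z)}{2\pi\mathrm i}\int_{|\zeta|=t}\frac{\psi(\zeta)}{p(\zeta)}\,\frac{\mathrm d\zeta}{(\zeta-\tau)(z-\zeta)},\qquad|z|>t .$$
This identity holds near $\sigma(A_c)$. Substituting $A_c$ for $z$ and applying both sides to $\chi(A)v$, we obtain
$$w_+=\frac1{2\pi\mathrm i}\int_{|\zeta|=t}\frac{\psi(\zeta)}{p(\zeta)}\,(A_c-\zeta)^{-1}(A-\tau)\chi(A)y\,\frac{\mathrm d\zeta}{\zeta-\tau}. \tag{2.10}$$
By (2.1),
$$\|(A-\tau)\chi(A)y\|=\|(I-\tau A_c^{-1})\chi(A)Ay\|\le2\alpha(2\beta)^m\|Ay\|.$$
We insert this bound, (2.1), (2.9) and $|\zeta-\tau|\ge t/2$ in (2.10). The factors $\|Ay\|$ cancel, and $\|w_+\|\le4\alpha^3(2\beta)^mK\|w\|$. ∎

Interpolation has been used before to describe deflated restarts [8]. Here it transports a comparison polynomial from one cycle to the next.

**Theorem 2.9 (Residual estimate for GMRES-DR).** *Let Assumptions 2.2 and 2.3 hold. Let $J\ge m$ and $\ell=n-J-m\ge1$. For every $b$ and every $j\ge1$, the residuals of GMRES-DR$(n,J)$ satisfy*
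$$\frac{\|r_j\|}{\|b\|}\le\frac{\big(e^{CL_J}\rho_\ell(0)\big)^j}{|\lambda_1\cdots\lambda_m|}. \tag{2.11}$$

*Proof.* We may assume $r_j\ne0$. Fix $|\tau|\le t_J/2$. Proposition 2.7 provides the hypothesis of Lemma 2.8 in every cycle, with $K=e^{CL_J}$. In particular, we can define
$$\tilde v_j=\frac{v_j}{d_1(\tau)\cdots d_{j-1}(\tau)}.$$
Since $4\alpha^3(2\beta)^m\le e^{3L}$, inequality (2.8) and Lemma 2.8 give, for $i<j$,
$$E_{n-m}(\tilde v_{i+1};\tau)\le\rho_\ell(\tau)E_J(\tilde v_{i+1};\tau)\le e^{CL_J}\rho_\ell(\tau)E_{n-m}(\tilde v_i;\tau).$$
In the first cycle, $E_{n-m}(b;\tau)\le\rho_\ell(\tau)(2\beta)^m\|b\|$. By induction,
$$E_{n-m}(\tilde v_j;\tau)\le\big(e^{CL_J}\rho_\ell(\tau)\big)^j\|b\|. \tag{2.12}$$

Now take $\tau=0$, so that $\tilde v_j=v_j$. If $\psi\in\mathcal P_{n-m}(0)$, then $\psi\chi/\chi(0)\in\mathcal P_n(0)$. Hence $\|r_j\|\le E_{n-m}(v_j;0)/|\chi(0)|$, which proves (2.11). ∎

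**Interpretation.** The method converges as soon as $\rho_\ell(0)<e^{-CL_J}$. For fixed $m,\alpha,\beta,\gamma$, this condition does not involve the small eigenvalues, the gaps between them, the size $N$ or the right-hand side. The factor $|\lambda_1\cdots\lambda_m|^{-1}$ also appears in the outlier bounds for full GMRES [3]. Applying those bounds cycle by cycle would raise it to the power $j$, whereas in (2.11) it occurs once.

The same argument locates the HR values.

**Theorem 2.10 (Convergence of HR values).** *Under the assumptions of Theorem 2.9, let $\lambda$ be an eigenvalue with $|\lambda|\le t_J/2$. Let $\hat u$ be a unit left eigenvector for $\lambda$ with $\langle b,\hat u\rangle\neq0$, and set*
$$\theta_j=\big(e^{CL_J}\rho_\ell(\lambda)\big)^j\frac{\|b\|}{|\lambda|\,|\langle b,\hat u\rangle|}.$$
*If $r_j\ne0$ and $\theta_j<1$, then some HR value $\nu$ retained in cycle $j$ satisfies $|\nu-\lambda|\le\theta_j^{1/J}$.*

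*Proof.* Take $\tau=\lambda$. Rescaling the starting vector does not change the HR values. We may therefore use the notation of Lemma 2.8 with $v=\tilde v_j$, and with $t$ and $K$ from Proposition 2.7. Then $\langle v,\hat u\rangle=\langle b,\hat u\rangle$, and so
$$\|Ay\|\ge|\lambda|\,|p(\lambda)|\,|\langle b,\hat u\rangle|.$$
Since $t\le\frac12$, we have $|\pi_0|\le1$ on $|z|=t$. The maximum principle for $\psi/d_0=\pi_0\psi/p$, together with (2.9), gives $|d_0(\lambda)|^{-1}\le\alpha K\|w\|/\|Ay\|$. Using (2.12) and enlarging $C$,
$$|\pi_0(\lambda)|=\frac{|p(\lambda)|}{|d_0(\lambda)|}\le\frac{\alpha K\|w\|}{|\lambda|\,|\langle b,\hat u\rangle|}\le\theta_j<1 .$$
The monic polynomial $\pi_0$ thus has degree between $1$ and $J$, and one of its roots is within $\theta_j^{1/J}$ of $\lambda$. ∎

**Remark (Link with [4, 5]).** For $j=1$ and $J=m$, Theorem 2.10 is a statement about full GMRES at iteration $n>2m$. It estimates a priori the distance between HR values and resonant eigenvalues, which is an input of the bounds in [4, 5].

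An inexact preconditioner may make $\gamma$ as large as $\|A^{-1}\|$. The remedy is to move the target away from the small eigenvalues, while still retaining the HR values closest to the origin. Restarts with a nonzero target are standard in eigenvalue computations [21].

**Theorem 2.11 (Residual estimate with a nonzero target).** *Let Assumption 2.2 hold, but not necessarily Assumption 2.3. Let $|\xi|\le\frac12$. Define $L$ by (2.2), where $\gamma\ge1$ is now any number with $\operatorname{dist}(\xi,\sigma(A))\ge1/\gamma$. If $J\ge CL$ and $\ell=n-J-m\ge1$, then the method of Definition 2.1 is well defined for every $b$, and*
$$\frac{\|r_j\|}{\|b\|}\le\frac{\big(e^{CL}\rho_\ell(0)\big)^j}{|\lambda_1\cdots\lambda_m|},\qquad j\ge1 .$$

*Proof.* On the unit circle,
$$\|(A-\xi)(A-z)^{-1}\|=\|I+(z-\xi)(A-z)^{-1}\|\le3\alpha .$$
Hence $G=F/(3\alpha2^m\|y\|^2)$ is bounded by $1$ on the disc. Since $F(\xi)=\chi(\xi)\|y\|^2$ and $|\chi(\xi)|\ge\gamma^{-m}$, we have $|G(\xi)|\ge e^{-L}$.

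Moreover, $\|Ay\|\,\|(A-\xi)^*y\|\le2\beta^2\|y\|^2$. Lemmas 2.5 and 2.6(i) therefore provide the hypothesis of Lemma 2.8 in every cycle, with $K=e^{CL}$. The induction in the proof of Theorem 2.9 applies with $\tau=0$. ∎

### 2.5 Estimates in terms of singular values

If the numerical range of $A$ lies in, or close to, the right half-plane, all the preceding quantities can be bounded through singular values. We begin with the deflated rate.

**Lemma 2.12.** *Let Assumption 2.2 hold, and suppose that $\operatorname{Re}\langle Ay,y\rangle\ge-\frac18\|y\|^2$ for all $y$. Then*
$$\rho_\ell(\tau)\le C\alpha\beta\,e^{-c\ell/\beta}\qquad\text{for }|\tau|\le\tfrac14 .$$

*Proof.* The spectrum of $A_c$ lies in the interior of
$$\mathcal G=\{z:\operatorname{Re}z\ge-\tfrac14,\ 1\le|z|\le2\beta\}.$$
The boundary of $\mathcal G$ has length at most $C\beta$, and $\|(A_c-z)^{-1}\|\le8\alpha$ on it. Consider the entire function
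$$h(z)=\int_0^{16}e^{-s(z+1/2)}\,\mathrm ds=\frac{1-e^{-16(z+1/2)}}{z+1/2}.$$
On $\mathcal G$ we have $|z+\frac12|\ge1$, so $|h|\le1+e^{-4}<1.02$. For $|\tau|\le\frac14$ we have $|h(\tau)|\ge\frac43(1-e^{-4})>1.3$.

Since $|h(z)|\le16e^{16|z|}$, a Taylor polynomial $g$ of order $D=\lceil C\beta\rceil$ approximates $h$ within $0.01$ on $|z|\le2\beta$. Thus $|g/g(\tau)|\le\frac45$ on $\mathcal G$. Cauchy's formula on $\partial\mathcal G$, applied to $(g/g(\tau))^{\lfloor\ell/D\rfloor}$, gives the result. ∎

**Theorem 2.13.** *Let $A$ be non-singular, with $\|A\|\le\beta$ and $\beta\ge1$. Suppose that at most $m$ of its singular values $s_i(A)$ are smaller than $1$. Assume one of the following:*

*(i) $\operatorname{Re}\langle Ay,y\rangle\ge0$ for all $y$, the target is $\xi=0$, and $J\ge2m$;*

*(ii) $\operatorname{Re}\langle Ay,y\rangle\ge-\frac1{32}\|y\|^2$ for all $y$, the target is $\xi=-\frac18$, and $J\ge C(m+1)\log(2\beta)$.*

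*If $n-J\ge C(m+1)\beta\log(2\beta)$, then for every $b$ and $j\ge1$,*
$$\frac{\|r_j\|}{\|b\|}\le e^{-cj(n-J)/\beta}\prod_{s_i(A)<1}\frac1{s_i(A)} .$$

*Proof.* We find a separating circle by a determinant argument that is customary in scattering theory [7].

*Step 1: the determinant.* Raising the small singular values to $1$ gives a matrix $A_0=A+U$ with $\|A_0^{-1}\|\le1$, $\|U\|\le1$ and $\operatorname{rank}U\le m$. For $|z|\le\frac12$, set
$$X(z)=I-U(A_0-z)^{-1}=(A-z)(A_0-z)^{-1},\qquad\Delta(z)=\det X(z).$$
The zeros of $\Delta$ are the eigenvalues of $A$ in that disc, with multiplicity. At most $m$ singular values of $X(z)$ exceed $1$, and none exceeds $3$. Therefore
$$|\Delta(z)|\le3^m,\qquad\|(A-z)^{-1}\|\le\frac{2\cdot3^m}{|\Delta(z)|}. \tag{2.13}$$

We have $\|(A+a)^{-1}\|\le2/a$ for all $0<a\le\frac14$ in case (i), and for $a=\frac14$ in case (ii). For these values of $a$,
$$|\Delta(-a)|^{-1}=|\det(I+U(A+a)^{-1})|\le(3/a)^m .$$

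*Step 2: the circle.* Apply Lemma 2.6 to $G(z)=3^{-m}\Delta(z/2)$, with $4(m+1)$ in place of $L$. In case (i), use part (ii) of that lemma with $\lfloor3m/2\rfloor$ in place of $J$. In case (ii), use part (i).

By (2.13), we obtain a circle $|z|=R$ on which $\|(A-z)^{-1}\|\le e^{C(m+1)}$. If $m'$ is the number of eigenvalues it encloses, then
$$\text{(i)}\quad c\le R\le\tfrac14,\ \ m'\le\tfrac32m;\qquad\qquad\text{(ii)}\quad\tfrac14\le R\le\tfrac38,\ \ m'\le C(m+1).$$

*Step 3: the rate.* The matrix $A/R$ satisfies Assumption 2.2 and the hypothesis of Lemma 2.12.

In case (i), Theorem 2.9 applies with $\gamma=1$, and $(J+1)/(J+1-m')\le4$. In case (ii), the rescaled target lies in $[-\frac12,-\frac13]$ and the rescaled eigenvalues have real part at least $-\frac18$. Theorem 2.11 then applies with $\gamma=5$.

In both cases $L\le C(m+1)\log(2\beta)$, and the factor per cycle is at most
$$\exp\big(C(m+1)\log(2\beta)-c(n-J)/\beta\big).$$
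The condition on $n-J$ absorbs the first term, after halving $c$.

Finally, Weyl's product inequality for the eigenvalues and singular values of $A^{-1}$ gives
$$\prod_{i=1}^{m'}\frac R{|\lambda_i|}\le\prod_{s_i(A)<1}\frac1{s_i(A)}. \qquad ∎$$

## 3. Helmholtz problem and preconditioning

### 3.1 Boundary value problem and discretization

Let $\Omega$ be a bounded Lipschitz domain whose boundary is divided into Dirichlet, Neumann and impedance parts $\Gamma_{\rm D}$, $\Gamma_{\rm N}$ and $\Gamma_{\rm R}$. Any of them may be empty, and the geometry may be trapping. The Helmholtz problem has the sesquilinear form
$$a(u,v)=\int_\Omega\big(\nabla u\cdot\nabla\bar v-k^2u\bar v\big)-\mathrm ik\int_{\Gamma_{\rm R}}u\bar v$$
on $V_0=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_{\rm D}\}$.

Let $A$ be its matrix on any finite-dimensional subspace of $V_0$, and let $M$ be the mass matrix. The CSL matrix is
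$$A_\varepsilon=A-\mathrm i\varepsilon M,\qquad\varepsilon>0 .$$
The signs are chosen so that the shift and the impedance condition both absorb energy. Residuals are measured and minimized in the norm $\|r\|_{M^{-1}}=\|M^{-1/2}r\|$, which is the $L^2$ norm of the corresponding discrete source.

Let $s_1\le s_2\le\cdots$ be the singular values of $H=M^{-1/2}AM^{-1/2}$, and let $m$ be the number of them below $\varepsilon$. This number counts the discrete quasi-modes of quality better than $\varepsilon$. For a closed cavity ($\Gamma_{\rm R}=\emptyset$), the $s_i$ are the distances from $k^2$ to the discrete Laplace eigenvalues.

### 3.2 Convergence near resonances

**Theorem 3.1.** *Let $k,\varepsilon>0$ and suppose that $A$ is non-singular. Apply the method of Definition 2.1 to the right-preconditioned matrix $AB$, in the $M^{-1}$ inner product, in one of the following cases:*

*(i) $B=A_\varepsilon^{-1}$, $\xi=0$ (GMRES-DR), and $J\ge2m$;*

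*(ii) $B$ is any matrix with $\|I-A_\varepsilon B\|_{M^{-1}}\le\frac1{100}$, $\xi=-\frac1{24}$, and $J\ge C(m+1)$.*

*If $n-J\ge C(m+1)$, then for every $b$ and $j\ge1$,*
$$\frac{\|r_j\|_{M^{-1}}}{\|b\|_{M^{-1}}}\le e^{-cj(n-J)}\prod_{i=1}^m\frac\varepsilon{s_i}.$$
*In particular, a relative residual $\mathsf{tol}\in(0,1)$ is reached after at most*
$$n+C\Big(\sum_{i=1}^m\log\frac\varepsilon{s_i}+\log\frac1{\mathsf{tol}}\Big) \tag{3.1}$$
*products with $AB$. For every discretization, $m$ is at most the number of eigenvalues below $k^2+\varepsilon$ of the Laplacian on $\Omega$, with Dirichlet conditions on $\Gamma_{\rm D}$ and Neumann conditions elsewhere.*

*Proof.* The method is equivalent to the Euclidean one applied to $T_B=M^{-1/2}ABM^{1/2}$. For $B=A_\varepsilon^{-1}$, this matrix is
$$T=H(H-\mathrm i\varepsilon)^{-1},\qquad\text{with}\quad T^{-1}=I-\mathrm i\varepsilon H^{-1}.$$
Since $\operatorname{Im}a(u,u)\le0$, we have $\operatorname{Im}\langle H^{-1}y,y\rangle\ge0$, and hence $\operatorname{Re}\langle T^{-1}y,y\rangle\ge\|y\|^2$. Therefore
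$$\|T\|\le1,\qquad\operatorname{Re}\langle Ty,y\rangle\ge0 .$$
This is the mechanism behind the known disc enclosure of the CSL spectrum [13]. With singular values in increasing order, the formula for $T^{-1}$ also gives $1/s_i(T)\le1+\varepsilon/s_i$.

In both cases $T_B=T(I-W)$ with $\|W\|\le\frac1{100}$, and $W=0$ in case (i). Thus $\|3T_B\|\le4$, and
$$s_i(3T_B)\ge2s_i(T)\ge\min(1,s_i/\varepsilon).$$
The Hermitian part of $3T_B$ is nonnegative in case (i), and at least $-\frac3{100}>-\frac1{32}$ in case (ii). Theorem 2.13, applied to $3T_B$ with $\beta=4$ and target $3\xi$, gives the residual bound. Since $j$ cycles cost at most $J+j(n-J)$ products, (3.1) follows.

The first $m$ right singular vectors of $H$ correspond to an $m$-dimensional subspace of $V_0$. Its nonzero elements satisfy $|a(u,u)|<\varepsilon\|u\|_{L^2}^2$, and so
$$\|\nabla u\|_{L^2}^2<(k^2+\varepsilon)\|u\|_{L^2}^2 .$$
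The min-max principle gives the last assertion. ∎

**Interpretation.** Fix the domain, the shift and a bounded interval of wavenumbers. One choice of $n$ and $J$ then works for every mesh and for every $k$ in the interval at which $A$ is non-singular. Each quasi-mode adds a term of order $\log(\varepsilon/s_i)$ to the bound (3.1), and none has to be supplied to the solver. The storage is of order $m+1$ vectors, and $m$ may grow with $k$.

**Remark 3.2 (Other formulations).** If $B$ is any Hermitian positive definite preconditioner, then $\mathrm iB^{1/2}AB^{1/2}$ has a nonnegative Hermitian part, and Theorem 2.13(i) applies. Perfectly matched layers, and incomplete factorizations less accurate than in case (ii), are not covered by Theorem 3.1. Theorems 2.9 and 2.11 remain valid for them, but their parameters must be estimated separately.

## 4. Two examples

### 4.1 A cavity problem without deflation

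We first show what happens when no HR value is retained. The proof combines the worst-case vectors of [16] with the monotonicity result of [27].

**Proposition 4.1.** *Let $A$ be normal and non-singular, and let $z_0,\dots,z_n$ be distinct eigenvalues of $A$. Set*
$$S=\sum_{i=0}^n|c_i|,\qquad c_i=\prod_{l\ne i}\frac{z_l}{z_l-z_i}.$$
*There is a unit vector $b$ for which GMRES$(n)$ satisfies $\|r_j\|\ge S^{-j}$ for all $j$.*

*Proof.* Let $b$ have the component $(|c_i|/S)^{1/2}$ along a unit eigenvector for $z_i$. For $q\in\mathcal P_n(0)$, Lagrange interpolation and the Cauchy–Schwarz inequality give
$$1=\sum_ic_iq(z_i)\le S\,\|q(A)b\|.$$
Hence $\|r_1\|\ge1/S$.

Set $r_0=b$ and write $r_{j+1}=q(A)r_j$. The vector $q(A)r_{j-1}-r_j$ lies in $A\mathcal K_n(A,r_{j-1})$, which is orthogonal to $r_j$. By normality,
$$\|r_j\|^2=\langle r_{j-1},q(A)^*r_j\rangle\le\|r_{j-1}\|\,\|r_{j+1}\|.$$
The ratios $\|r_j\|/\|r_{j-1}\|$ are therefore nondecreasing. ∎

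For a closed cavity, the matrix $T$ of Section 3 is normal. Its eigenvalues are $(k_h^2-k^2)/(k_h^2-k^2-\mathrm i\varepsilon)$, where $k_h^2$ runs over the discrete Laplace eigenvalues.

Fix $\varepsilon$, choose $n$ and $J$ as in Theorem 3.1(i), and fix a mesh with at least $n+1$ distinct discrete eigenvalues. Let $k^2$ tend to one of them, at distance $\delta$, and let $z_0$ be the corresponding eigenvalue of $T$. Then $S=1+O(\delta)$.

In the worst case, GMRES$(n)$ thus needs at least a multiple of $1/\delta$ cycles to halve the residual. With the same subspace dimension, GMRES-DR$(n,J)$ needs $O(\log(1/\delta))$ cycles for every right-hand side.

### 4.2 A non-normal resonance

The second example shows that the term $\log\gamma$ in Theorem 2.9 cannot be replaced by a term of smaller order.

**Proposition 4.2.** *For every $n\ge2$ there is a matrix satisfying Assumptions 2.2 and 2.3 with*
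$$m=1,\qquad\alpha=2,\qquad\beta=5,\qquad\gamma=5\cdot3^n,\qquad\rho_\ell(0)\le4(2/3)^\ell,$$
*and a vector $b\neq0$, such that GMRES-DR$(n,J)$ gives $r_j=b$ for all $j$ and all $J<n$.*

*Proof.* Let $e_0,\dots,e_n$ be the canonical basis of $\mathbb C^{n+1}$. On the span of $e_1,\dots,e_n$, let $D$ be lower bidiagonal, with diagonal entries $3$ and subdiagonal entries $1$. Define
$$A=(0\oplus D)+\tfrac12\big(e_1e_0^*+e_0e_n^*\big).$$

The resolvent of $0\oplus D$ has norm at most $1$ on the circles $|z|=1$ and $|z-3|=2$, and the second term has norm $\frac12$. The resolvent of $A$ is therefore bounded by $2$ on both circles. By continuation in the second term, the circles enclose $1$ and $n$ eigenvalues of $A$, respectively. Cauchy's formula for $(1-z/3)^\ell$ on the second circle gives the bound on $\rho_\ell(0)$.

The Schur complement of $D$ in $A$ has modulus $\frac14|e_n^*D^{-1}e_1|=\frac14\,3^{-n}$. Since $\|D^{-1}\|\le\frac12$, block inversion shows that $A$ is non-singular with $\|A^{-1}\|\le5\cdot3^n$.

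Take $b=e_0$. For $1\le i\le n$, the vector $A^ib$ lies in the span of $e_1,\dots,e_i$ and is orthogonal to $b$. Hence $p_1=1$, $r_1=b$ and $v_2=b$. All subsequent cycles are identical. ∎

For $J=1$, any valid replacement for the factor $e^{CL_J}$ in (2.11) must be at least $\frac14(3/2)^{n-2}$ on this example. This grows like a positive power of $\gamma$.

The failure is not limited to the degenerate case $p_1=1$. As the starting vector tends to $e_0$, all HR values tend to infinity and $d_1$ tends to $1$. Arbitrarily long plateaus therefore occur on open sets of right-hand sides.

On the other hand, the small eigenvalue satisfies $|\lambda_1|=\frac14|3-\lambda_1|^{-n}\le\frac18$. Theorem 2.11 applies with $\xi=-\frac12$ and $\gamma=3$. With this target, a single choice of restart parameters gives convergence for the whole family.

## 5. Conclusion

We have analyzed deflated restarting near resonances without any assumption on the vectors that the method computes. The main conclusions are the following.

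- Under the half-plane condition, GMRES-DR needs only as many retained vectors as there are resonant eigenvalues. Its bound per cycle is that of exact deflation, up to a factor depending only on $m,\alpha,\beta,\gamma$.
- Without control of $\gamma$, GMRES-DR can stagnate even when the deflated problem is easy. A nonzero target, with more retained vectors, removes this obstruction.
- For the CSL-preconditioned problems of Section 3, the required storage is independent of the mesh and of the distance to resonance, and the iteration bound is logarithmic in that distance.

The absolute constants have not been optimized, and they are too large to guide the practical choice of $n$ and $J$. Sharper constants, the effect of rounding errors, and uniform bounds on $\gamma$ for perfectly matched layers remain open.

## References

[1] D. Appelö, W. D. Henshaw, Z. Peng, *Numerical study of eigenvector deflation to accelerate the WaveHoltz method*, arXiv:2606.31842, 2026.

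[2] C. A. Beattie, M. Embree, D. C. Sorensen, *Convergence of polynomial restart Krylov methods for eigenvalue computations*, SIAM Rev. 47 (2005).

[3] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, C. D. Meyer, *GMRES and the minimal polynomial*, BIT 36 (1996).

[4] Z.-H. Cao, *A note on the convergence behavior of GMRES*, Appl. Numer. Math. 25 (1997).

[5] V. Dolean, P. Marchand, A. Modave, T. Raynaud, *Convergence analysis of GMRES applied to Helmholtz problems near resonances*, arXiv:2505.16345, 2025.

[6] K. Du, J. Duintjer Tebbens, G. Meurant, *Any admissible harmonic Ritz value set is possible for GMRES*, Electron. Trans. Numer. Anal. 47 (2017).

[7] S. Dyatlov, M. Zworski, *Mathematical Theory of Scattering Resonances*, AMS, 2019.

[8] M. Eiermann, O. G. Ernst, S. Güttel, *Deflated restarting for matrix functions*, SIAM J. Matrix Anal. Appl. 32 (2011).

[9] M. Eiermann, O. G. Ernst, O. Schneider, *Analysis of acceleration strategies for restarted minimal residual methods*, J. Comput. Appl. Math. 123 (2000).

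[10] S. C. Eisenstat, H. C. Elman, M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal. 20 (1983).

[11] M. Embree, *The Arnoldi eigenvalue iteration with exact shifts can fail*, SIAM J. Matrix Anal. Appl. 31 (2009).

[12] M. J. Gander, I. G. Graham, E. A. Spence, *Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed?*, Numer. Math. 131 (2015).

[13] M. B. van Gijzen, Y. A. Erlangga, C. Vuik, *Spectral analysis of the discrete Helmholtz operator preconditioned with a shifted Laplacian*, SIAM J. Sci. Comput. 29 (2007).

[14] Z. Jia, *The convergence of harmonic Ritz values, harmonic Ritz vectors and refined harmonic Ritz vectors*, Math. Comp. 74 (2005).

[15] B. Ya. Levin, *Lectures on Entire Functions*, AMS, 1996.

[16] J. Liesen, P. Tichý, *The worst-case GMRES for normal matrices*, BIT 44 (2004).

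[17] P. Marchand, J. Galkowski, E. A. Spence, A. Spence, *Applying GMRES to the Helmholtz equation with strong trapping: how does the number of iterations depend on the frequency?*, Adv. Comput. Math. 48 (2022).

[18] R. B. Morgan, *A restarted GMRES method augmented with eigenvectors*, SIAM J. Matrix Anal. Appl. 16 (1995).

[19] R. B. Morgan, *Implicitly restarted GMRES and Arnoldi methods for nonsymmetric systems of equations*, SIAM J. Matrix Anal. Appl. 21 (2000).

[20] R. B. Morgan, *GMRES with deflated restarting*, SIAM J. Sci. Comput. 24 (2002).

[21] R. B. Morgan, M. Zeng, *A harmonic restarted Arnoldi algorithm for calculating eigenvalues and determining multiplicity*, Linear Algebra Appl. 415 (2006).

[22] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, S. Maiti, *Recycling Krylov subspaces for sequences of linear systems*, SIAM J. Sci. Comput. 28 (2006).

[23] Y. Saad, *Analysis of augmented Krylov subspace methods*, SIAM J. Matrix Anal. Appl. 18 (1997).

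[24] Y. Saad, M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput. 7 (1986).

[25] V. Simoncini, D. B. Szyld, *On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods*, SIAM Rev. 47 (2005).

[26] D. C. Sorensen, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl. 13 (1992).

[27] E. Vecharynski, J. Langou, *The cycle-convergence of restarted GMRES for normal matrices is sublinear*, SIAM J. Sci. Comput. 32 (2010).

[28] H. Widom, *Polynomials associated with measures in the complex plane*, J. Math. Mech. 16 (1967).

[29] G. Wu, *On the convergence of harmonic Ritz vectors and harmonic Ritz values*, arXiv:1603.01785, 2016.
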